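# Variable Projection from a Random Start in Matrix Completion: Convergence with Large Residual and the Cost of the Exact Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the Variable Projection (VP) algorithm, started from a Gaussian point, for completing an incoherent $n\times n$ matrix of fixed rank from uniformly sampled entries with i.i.d. symmetric noise. We first analyze Kaufman's form (the Wiberg algorithm) with full steps and without regularization or resampling. For large residual, meaning that the noise exceeds the entries by a power of $\log n$, it recovers the matrix once the spectral signal-to-noise ratio $S$ exceeds a power of $\log n$. It needs at most $\log n/(4\log S)+3$ iterations. The same holds at smaller noise levels, including zero, if $S$ is a power of $n$ and the condition number is at most $\log n$. We then show that, with between $n^{1+\alpha}$ and $n^{2-\alpha}$ entries and step lengths at most one, Golub & Pereyra's form is still almost orthogonal to the solution after $c\log n$ iterations. Thus two forms with similar local rates differ globally by an unbounded factor, in favor of the approximate Jacobian.

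## 1 Introduction

Many models in system identification, computer vision and machine learning are linear in some of their parameters. Fitting them leads to the separable problem $\min_{a,c}\|y-\Phi(a)c\|^2$. The VP algorithm of Golub & Pereyra [2] eliminates $c$ and applies the Gauss–Newton method to the reduced residual $P_\Phi^\perp y$, whose Jacobian is

$$\mathbf J_{\rm GP}=-P_\Phi^\perp D\Phi\,\Phi^\dagger y-(P_\Phi^\perp D\Phi\,\Phi^\dagger)^\top y. \tag{1}$$

Kaufman [3] kept only the first term, which we denote by $\mathbf J_{\rm Kau}$.

A leading application is low-rank factorization with missing data,

$$\min_{U,V\in\mathbb R^{n\times r}}\ \sum_{(i,j)\in\Omega}(Y-UV^\top)_{ij}^2, \tag{2}$$

where Kaufman's form is the Wiberg algorithm [5]. This algorithm and its damped variants are valued because they often succeed from random starting points [6, 7].

The existing comparisons of the two Jacobians are local. Ruhe & Wedin [4] compared their asymptotic rates. Chen et al. [1] asked how the approximation affects convergence, obtained similar local rates for both forms, and identified large residual as an obstacle. Later work describes the geometry of the reduced problem [8, 9] but does not bound the number of iterations from a random start.

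For problem (2), the guarantees for Gauss–Newton methods [10, 11] and for alternating minimization [12–14] use a carefully constructed initial point, often with resampling or regularization. Random starts have been analyzed for alternating least squares in rank-one Gaussian sensing [15], and for gradient descent with small initialization in symmetric completion [16, 17]. We know of no such result for the Wiberg algorithm with missing data.

The contributions of this paper, for incoherent matrices of fixed rank and uniform sampling, are as follows.

- We prove that Kaufman's algorithm converges from a Gaussian start, with an entrywise error bound (Theorem 1). For large residual, the required signal-to-noise ratio is only polylogarithmic. Hence $n\,\mathrm{polylog}(n)$ entries suffice when the noise level and the condition number are polylogarithmic. Smaller residuals are covered when this ratio is a power of $n$ and the condition number is at most $\log n$.
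- We prove that restoring the second term of (1), or any fixed positive multiple of it, forces $\Omega(\log n)$ iterations when the sampling rate is $n^{-\alpha}$, $0<\alpha<1$, and the step lengths are at most one (Theorem 2). This includes instances on which Kaufman's form needs a bounded number of iterations.

Both proofs rest on Lemma 2. It constructs norms that control every entry and behave well under entrywise products, and in which the random parts of the data act almost as they do in the Euclidean norm. The construction combines leave-one-out arguments [18, 19], a sign symmetry in the spirit of [20], and tree-indexed expressions like those of [21]. Viewing least-squares updates as a perturbed subspace iteration is an idea from [12, 13].

Section 2 analyzes Kaufman's form and Section 3 that of Golub & Pereyra. Section 4 illustrates the mechanism, and Section 5 concludes.

## 2 Convergence Analysis of Kaufman's Algorithm

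### 2.1 The model and the different forms of the VP step

Fix $r$ and $\mu$, let $n\to\infty$, and put $L=\log n$. The data are

$$Y=Y_*+\nu\,\Xi,\qquad Y_*=U_*\Sigma V_*^\top,\qquad U_*^\top U_*=V_*^\top V_*=nI_r .$$

Here $\Sigma=\mathrm{diag}(\sigma_i)$ with $1=\sigma_1\ge\dots\ge\sigma_r>0$, and all rows of $U_*$ and $V_*$ have squared norm at most $\mu$. The entries of $\Xi$ are i.i.d., symmetric, of variance one and bounded by $L$. Gaussian noise reduces to this case by conditioning on an event of probability $1-o(1)$ and rescaling $\nu$ negligibly.

Each entry belongs to $\Omega$ independently with probability $d/n\le 1/2$. The starting point $U_0=G$ has independent $N(0,1)$ entries, and $\Omega,\Xi,G$ are independent. Set

$$\varepsilon=\frac3{\sqrt d},\qquad \rho=2\Big(1+\frac2L\Big)\sqrt{\frac{\nu^2+\mu^2}{d}},\qquad S=\frac{\sigma_r}{\rho}.$$

Note that $\varepsilon\le 2\rho$. With $\odot$ denoting the entrywise product, define

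$$A=\mathbf 1_\Omega/d,\quad J=\mathbf 1\mathbf 1^\top/n,\quad D=A-J,\quad M=A\odot Y,$$
$$X=Y_*/n,\quad E=M-X,\quad B=E/\rho,\quad H=BB^\top .$$

For matrices with $n$ rows we write $\langle x,y\rangle=x^\top y/n$ and $|x|=\|x\|_F/\sqrt n$, and we put $\tau=\mathrm{tr}/n$. If $x,y$ have rows $x_i,y_i\in\mathbb R^r$, then $x\otimes y$ is the field of matrices $i\mapsto x_iy_i^\top$. An $n\times n$ matrix acts on such a field through the index $i$. Fields are inverted, and applied to $n\times r$ matrices, one index at a time.

We write $a\lesssim b$ if $a\le L^cb$ for large $n$. The exponent $c$ depends only on fixed parameters and on the exponents in the estimates being used. It never depends on the iteration number or on the constant $C$ of Theorem 1.

At a point $U$, put

$$\Gamma=A^\top(U\otimes U),\quad V=\Gamma^{-1}M^\top U,\quad \Lambda=A(V\otimes V),\quad R=M-A\odot(UV^\top).$$

Thus $V$ is the optimal linear parameter. For $\omega\ge0$, let $\mathbf J_\omega=\mathbf J_{\rm Kau}+\sqrt\omega\,(\mathbf J_{\rm GP}-\mathbf J_{\rm Kau})$, and let $\Delta$ be its minimum-norm Gauss–Newton step. Kaufman's form is $\omega=0$ and Golub & Pereyra's is $\omega=1$.

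The second term of (1) has range orthogonal to that of the first term and to the residual. Hence $\Delta$, together with an auxiliary $F\in\mathbb R^{n\times r}$, minimizes

$$\sum_{i,j}A_{ij}\big(Y-(U+\Delta)V^\top-UF^\top\big)_{ij}^2+\omega\sum_j(R^\top\Delta)_j^\top\Gamma_j^{-1}(R^\top\Delta)_j. \tag{3}$$

Since $\mathbf J_\omega$ annihilates every $UQ$ with $Q\in\mathbb R^{r\times r}$, we have $U^\top\Delta=0$. The normal equations therefore give

$$\Lambda\Delta+[A(V\otimes F)]U+\omega R\,\Gamma^{-1}R^\top\Delta=RV,\qquad F=-\Gamma^{-1}[D^\top(U\otimes\Delta)]V. \tag{4}$$

Whenever the solution is unique, replacing $U$ by $UQ$ with $Q$ invertible replaces $\Delta$ by $\Delta Q$. We may thus change basis between iterations.

### 2.2 Three lemmas

**Lemma 1.** *Let $d\ge L^{12}$. With probability $1-o(1)$ the following hold.*

*(a) $\|E\|\le\rho$, $\|D\|\le\varepsilon$, and $\tau(H)\ge c_0(\mu)>0$.*

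*(b) If $\nu\ge L$, then $\tau(H^t)\gtrsim1$ for all integers $0\le t\le L$.*

*(c) For every $f\in C^1[0,1]$, the matrices $\langle G,f(H)G\rangle-\tau(f(H))I$, $\langle U_*,f(H)G\rangle$ and $\langle BV_*,f(H)G\rangle$ have norm $\lesssim n^{-1/2}\|f\|_{C^1}$.*

*(d) The singular values of $\sqrt n\,\langle U_*,G\rangle$ lie in $[1/L,L]$.*

*Proof.* (a) We use the following bound from [22, Section 4]. Let $W$ be a symmetric $N\times N$ matrix with independent centered entries bounded by $b$, and suppose the variances in each row sum to at most $\sigma^2$. Then, for an absolute constant $c>0$,

$$\mathbb P\{\|W\|\ge2(1+s)\sigma+t\}\le Ne^{-cst^2/b^2},\qquad 0<s\le1 .$$

Apply this to the symmetric dilations of $E$ and $D$ with $s=1/L$ and $t=L^2b$. The norm bounds follow because

$$\mathbb E E_{ij}^2=\frac{\nu^2+(1-d/n)(Y_*)_{ij}^2}{nd},\qquad |E_{ij}|\le\frac{\mu+\nu L}{d},$$

and similarly for $D$. Chebyshev's inequality for $\|E\|_F^2$ gives the last claim.

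(b) Write $E=E_0+D\odot Y_*$ with $E_0=\nu A\odot\Xi$. As in (a), $\|D\odot Y_*\|\le3\mu/\sqrt d=O(\rho/L)$. For $t\ge1$, let $N_t(W)=\tau((WW^\top)^t)^{1/2t}$, a norm dominated by the operator norm.

By symmetry of the noise, every closed walk contributes nonnegatively to $\mathbb E N_t(E_0)^{2t}$. The walks that traverse a tree give

$$\mathbb E N_t(E_0)^{2t}\ge\frac1{t+1}\binom{2t}t\Big(1-\frac tn\Big)^t\Big(\frac{\nu^2}d\Big)^t\ge \frac{c\,\rho^{2t}}{t^2}.$$

The function $N_t$ is convex and 1-Lipschitz in the entries. By Talagrand's inequality [23], $N_t(E_0)$ has subgaussian fluctuations of scale $O(\nu L/d)$. Consequently $N_t(E)\ge\rho(c/t^2)^{1/2t}(1-O(1/L))$ simultaneously for all $t\le L$.

(c) Condition on $\Omega$ and $\Xi$. Gaussian and chi-squared tail bounds give the three estimates, with error $\lesssim n^{-1/2}$, for each of the at most $n+1$ projectors $\mathbf 1_{H\ge s}$. Now use $f(H)=f(0)I+\int_0^1f'(s)\mathbf 1_{H\ge s}\,ds$.

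(d) The matrix in question is a standard Gaussian $r\times r$ matrix. ∎

We regard vectors indexed by the rows, or by the columns, of $Y$ as elements of $\mathbb R^{2n}$, padded with zeros. Let $\mathcal D=\{z\in\mathbb C:\mathrm{dist}(z,[-1,1])\le1/L\}$.

**Lemma 2.** *Let $d\ge L^{12}$. With probability $1-o(1)$, for every unit $w\in\mathbb R^r$ there are norms $\|\cdot\|_+$ and $\|\cdot\|_-$ on $\mathbb R^{2n}$ such that, for all signs $\pi,\pi'$:*

*(a) $\|x\|_\infty\le\|x\|_\pi\le\|x\|_2$ and $\|x\odot y\|_{\pi\pi'}\le6\|x\|_\pi\|y\|_{\pi'}$.*

*(b) $\|Gw\|_-\lesssim1$. The columns of $U_*$ and $V_*$, the two all-ones vectors, and $Gw'$ for unit $w'\perp w$ have $\|\cdot\|_+\lesssim1$.*

*(c) If $W$ is the symmetric dilation of $B$ or of $D/\varepsilon$, and $f$ is holomorphic near $\mathcal D$ and real on the real axis, then $\|f(W)x\|_\pi\lesssim\max_{\mathcal D}|f|\,\|x\|_\pi$.*

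*(d) $|n^{-1}\sum_ix_i|\lesssim n^{-1/2}\|x\|_-$.*

*Proof.* Fix an $n^{-1}$-net of the orthogonal group $O(r)$, and an $n^{-2}$-net of $\partial\mathcal D$ consisting of non-real points, both of polynomial cardinality. For each $Q$ in the first net we define *expressions*, each with a size and a sign.

- An expression of size one is $L^{-6}x$, where $x$ is an all-ones vector or a column of $U_*$, $V_*$ or $GQ$. The first column of $GQ$ has sign $-$, and the others have sign $+$.
- If $\phi,\psi$ are expressions, so is $\phi\odot\psi/6$. The signs multiply, and the size is the sum of the sizes plus one.
- If $\phi$ is an expression, so are the real and imaginary parts of $L^{-6}(W-z)^{-1}\phi$, for either $W$ and any $z$ in the second net. The sign is unchanged and the size increases by one.

Let $m_0=\lceil\log_22n\rceil$. There are $\exp(O(L^2))$ expressions of size at most $2m_0+1$. A superscript $(l)$ will mean that row and column $l$ of both matrices $W$ are replaced by zero. We claim that every such expression, of size $m$, satisfies

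$$\|\phi\|_\infty\le2^{-m},\qquad\max_l\|\phi-\phi^{(l)}\|_2\le2^{-m}. \tag{5}$$

Let $y=(W-z)^{-1}\phi$ and let $W_l$ be the $l$-th column of $W$. This column is independent of $y^{(l)}$. Its entries are independent and centered, have variance at most $1/n$, and are bounded by $L/\sqrt d$. Bernstein's inequality gives

$$|W_l^\top y^{(l)}|\le L^3\big(n^{-1/2}\|y^{(l)}\|_2+Ld^{-1/2}\|y^{(l)}\|_\infty\big) \tag{6}$$

except with probability $4e^{-cL^3}$. By a union bound we may assume (6) for all choices. We may also assume that $\|W\|\le1$ and that the rows of $G$ have norm at most $L$. All resolvents, including those of $W^{(l)}$, then have norm at most $L$.

We prove (5) by induction. It is clear for size one and passes to products. For a resolvent, rescale $\phi$ so that the bounds in (5) equal one, and put $\chi=\max_l\|y-y^{(l)}\|_2$. Then

$$|y^{(l)}_l|=|\phi^{(l)}_l/z|\le2L,\quad\|y^{(l)}\|_2\le3L\sqrt n,\quad\|y\|_\infty\le2L+\chi,\quad\|y^{(l)}\|_\infty\le2L+2\chi .$$

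With $\mathbf e_l$ the $l$-th coordinate vector,

$$y-y^{(l)}=(W-z)^{-1}\big(\phi-\phi^{(l)}-W_l\,y^{(l)}_l-\mathbf e_l\,W_l^\top y^{(l)}\big).$$

Hence $\chi\le L\big(1+2L+3L^4+L^{-2}(2L+2\chi)\big)$, which gives $\chi\le4L^5$. Division by $L^6$ proves (5).

Next, condition on $\Omega$ and $\Xi$, and modify each expression by clipping its coordinates to $[-1,1]$ at every stage. On the event (5) this changes nothing. The clipped expression is a 1-Lipschitz function of $G$ in the Euclidean norms. If its sign is $-$, it is odd in the first column of $GQ$, so its expectation is zero. Gaussian concentration and a union bound give

$$\Big|n^{-1}\sum_i\phi_i\Big|\le L^2n^{-1/2}\quad\text{for all these expressions of sign }-. \tag{7}$$

Given $w$, choose $Q$ within $n^{-1}$ of an orthogonal matrix with first column $w$. Define the unit ball of $\|\cdot\|_\pi$ as the symmetric convex hull of the Euclidean unit ball and the expressions of sign $\pi$ and size at most $m_0$.

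By (5), expressions with size in $(m_0,2m_0+1]$ lie in the Euclidean unit ball. The two operations that build expressions therefore preserve the unit balls. This proves (a), and bounds the real and imaginary parts of the resolvents by $L^6$ at the net points. The resolvent identity and (a) extend the bound to all of $\partial\mathcal D$, and Cauchy's formula gives (c).

Part (b) holds by construction, since the net error has Euclidean norm at most $\|G\|/n\le1$. Part (d) follows from (7). ∎

From now on we work on the event of Lemmas 1 and 2, and all arguments are deterministic. For $n^{-1/2}/(2L)\le\theta\le1$, define

$$\|x\|_{\pi,\theta}=\inf\{\|x'\|_\pi+\theta^{-1}\|x''\|_{-\pi}:x=x'+x''\}.$$

These norms are nonincreasing in $\theta$ and inherit (a)–(c). In place of (d) they satisfy

$$\Big|n^{-1}\sum_ix_i\Big|\lesssim\theta\|x\|_{-,\theta}. \tag{8}$$

Assign the signs $(-,+,\dots,+)$ to the columns of an $n\times r$ matrix, and products of these signs to the components of a matrix field. Let $\|\cdot\|_\theta$ be the largest norm of a component, each taken with its sign. For $\theta=1$ the signs are irrelevant and we write $\|\cdot\|_*$. Clearly $\|x\|_*\le\|x\|_\theta\le\theta^{-1}\|x\|_*$. The symbol $\tilde O(b)$ denotes a term whose norm is $\lesssim b$.

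In $\|\cdot\|_\theta$, pointwise products are bounded, $D$ has norm $\lesssim\varepsilon$, and $E$ has norm $\lesssim\rho$. By (8), the matrices $J$, $A$ and $X$ have norm $\lesssim1$. The same bounds hold for the transposes.

A constant field $Q$ has $\|Q\|_\theta\lesssim1$ exactly when $\|Q\|\lesssim1$ and its commutator with $\mathrm{diag}(-1,1,\dots,1)$ has norm $\lesssim\theta$. This property passes to $Q^{-1}$ if $\|Q^{-1}\|\lesssim1$.

Call an $n\times r$ matrix $u$ a *frame* if $\|u\|_\theta\lesssim1$ and $\|\langle u,u\rangle^{-1}\|\lesssim1$.

**Lemma 3.** *Let $u$ be a frame with the same column space as $U$, and let $\|M^\top u\|_\theta\lesssim\gamma$. If $d$ exceeds a sufficiently large power of $L$, then $\Gamma$ is invertible and*

$$VU^\top u/n=M^\top u+\tilde O(\varepsilon\gamma).$$

*If also $v$ is a frame with the same column space as $V$, and $\|Mv\|_\theta\lesssim\gamma$, then (4) with $\omega=0$ has a unique solution, and*

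$$(U+\Delta)V^\top v/n=Mv+\tilde O(\varepsilon\gamma).$$

*Proof.* First take $U=u$. Then $\Gamma=\langle u,u\rangle+D^\top(u\otimes u)=\langle u,u\rangle+\tilde O(\varepsilon)$. A Neumann series gives $\|\Gamma^{-1}\|_\theta\lesssim1$, so $\|V\|_\theta\lesssim\gamma$ and the first formula follows.

Next write $uV^\top=\tilde uv^\top$, where $\tilde u=u\langle V,v\rangle\langle v,v\rangle^{-1}=\tilde O(\gamma)$. Compute the step at the basis $\tilde u$, writing the term $UF^\top$ of (3) as $uF^\top$. With $\Gamma=A^\top(u\otimes u)$ and $\Lambda=A(v\otimes v)=\langle v,v\rangle+\tilde O(\varepsilon)$, the equations become

$$\Lambda(\tilde u+\Delta)+[A(v\otimes F)]u=Mv,\qquad F=-\Gamma^{-1}[D^\top(u\otimes\Delta)]v .$$

The map $\Delta\mapsto F$ has norm $\lesssim\varepsilon$. So the solution is unique, $\Delta=\tilde O(\gamma)$, and $(\tilde u+\Delta)\langle v,v\rangle=Mv+\tilde O(\varepsilon\gamma)$. ∎

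### 2.3 Convergence from a random start

**Theorem 1.** *There is a constant $C=C(r,\mu)$ with the following property. Suppose that either*

*(A) $\nu\ge L^C$ and $S\ge L^C$ (large residual), or*

*(B) $\nu\ge0$, $\sigma_r\ge1/L$ and $S\ge n^\beta$ for a fixed $\beta>0$.*

*Run Kaufman's iteration $U_{k+1}=U_k+\Delta_k$ from $U_0=G$, and put*

$$\hat Y_k=U_kV_k^\top,\qquad k_0=\Big\lceil\frac{\log n}{4\log S}\Big\rceil+1 .$$

*Then, with probability $1-o(1)$, all iterates are well defined and the following hold.*

*(i) $\|\hat Y_k-Y_*\|_{\max}\le L^{C/2}\rho$ for every $k>k_0$.*

*(ii) The column spaces of $U_k$ converge to a strict local minimizer of the reduced objective on the Grassmannian. The limit $\hat Y$ of $\hat Y_k$ satisfies $\|\hat Y_{k_0+j}-\hat Y\|_{\max}\le S^{-(j+1)/2}$ for $j\ge0$.*

*(iii) If $\nu=0$, then $\hat Y=Y_*$ and $\|\hat Y_{k_0+j}-Y_*\|_{\max}\le S^{-2^{j-1}}$ for $j\ge0$.*

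*Proof.* Since $d\ge S^2$, the three lemmas apply once $C$ is large. Let $T=2k_0\le L$ and define

$$Z_0=G,\qquad Z_{2k+1}=V_kU_k^\top Z_{2k}/n,\qquad Z_{2k+2}=U_{k+1}V_k^\top Z_{2k+1}/n .$$

As long as these matrices have rank $r$, they span the column spaces of $U_0,V_0,U_1,V_1,\dots$

Let $(M_t,E_t,X_t)$ be $(M,E,X)$ for odd $t$, and the transposes for even $t$. Let $\Pi_t$ project onto the column space of $U_*$ for even $t$, and onto that of $V_*$ for odd $t$. Put $P_t=Z_{t+1}-M_tZ_t$. For unit $w\in\mathbb R^r$, define

$$a_0(w)=|\Pi_0Gw|,\quad a_{t+1}(w)=|X_tZ_tw|,\quad m_t(w)=\rho^t+a_t(w),\quad\theta_t(w)=\frac{a_t(w)}{m_t(w)} .$$

Thus $a_t$ measures the signal in direction $w$, and $m_t$ the total size.

For unit vectors $w,w'$, use the norms that Lemma 2 attaches to $w$. Let $\|\cdot\|_{(t)}$ mean $\|\cdot\|_{-,\theta_t(w)}$ if $w'=w$, $\|\cdot\|_{+,\theta_t(w)}$ if $w'\perp w$, and $\|\cdot\|_*$ otherwise. We prove by induction on $t\le T$ that, for all $w,w'$,

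$$\big|\,|\Pi_tZ_tw|-a_t(w)\big|\le a_t(w)/L, \tag{9}$$
$$|Z_tw|\ge L^{-C_1}m_t(w), \tag{10}$$
$$\|Z_tw'\|_{(t)}\le L^{C_1}m_t(w'). \tag{11}$$

The constant $C_1$, and a constant $C_2$ below, are chosen large in terms of Lemmas 1 and 2 only. The constant $C$ is chosen afterwards. The case $t=0$ follows from these lemmas. Assume the claims up to time $t$.

*Step 1: growth of the signal.* By (9), for $j\le t$,

$$\sigma_r(1-1/L)a_j\le a_{j+1}\le2a_j,\qquad\rho m_j\le m_{j+1}\le2m_j,\qquad\theta_j\le\theta_{j+1}. \tag{12}$$

The vector $X_jZ_jw'$ is a combination of columns of $U_*$ or $V_*$, so its $+$ norm is $\lesssim a_{j+1}(w')$. Since $a_{j+1}(w)/\theta_{j+1}(w)=m_{j+1}(w)$, in all three cases

$$\|X_jZ_jw'\|_{(j+1)}\lesssim m_{j+1}(w'), \tag{13}$$

with an exponent independent of $C_1$.

*Step 2: the perturbation is small.* Let $\gamma=\max_{j\le t}\max_{w'}m_{j+1}(w')/m_j(w')\le2$. Fix $w$ and put $\theta=\theta_{t+1}(w)$. We construct a frame for each $Z_j$ with $j\le t$.

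Suppose first that $\theta$ is below a sufficiently small power of $L$. Take $Z_jw/|Z_jw|$ as first column, followed by a $\langle\cdot,\cdot\rangle$-orthonormal basis of $Z_j(w^\perp)$. By (10) and (11), this matrix has $\|\cdot\|_\theta\lesssim1$. By (8), its Gram matrix is within $1/2$ of the identity.

Otherwise $\theta\gtrsim1$. Then all the norms involved are comparable to $\|\cdot\|_*$, and any orthonormal basis is a frame.

In both cases (10)–(13) show that $M_j$ maps the frame to a matrix of norm $\lesssim\gamma$. Apply Lemma 3 and expand $Z_tw'$ in the frame. The coefficients are $\lesssim m_t(w')$. In the first construction, $Z_tw$ involves only the first column, while $Z_tw'$ for $w'\perp w$ involves only the others. Therefore

$$\|P_tw'\|_{(t+1)}\lesssim\varepsilon\gamma\,m_t(w'). \tag{14}$$

In case (A), (12) gives $\varepsilon\gamma m_t\le3m_{t+1}/\nu$.

In case (B), $T$ is bounded, so (12) gives $n^{-1/2}\lesssim a_j(w')\lesssim n^{-1/2}$. The ratio $(\rho^{j+1}+n^{-1/2})/(\rho^j+n^{-1/2})$ increases with $j$. Hence $\gamma m_t\lesssim m_{t+1}$, while $\varepsilon\le2n^{-\beta}$.

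In either case, for large $C$ and $n$,

$$\|P_tw'\|_{(t+1)}\le L^{-C_2}m_{t+1}(w'). \tag{15}$$

The same bound holds at all earlier times.

*Step 3: closing the induction.* Apply (8) to products with the columns of $U_*$ or $V_*$. This gives

$$|\Pi_{t+1}E_tZ_tw|\lesssim\rho\,\theta_tm_t\le2a_{t+1}/S,\qquad|\Pi_{t+1}P_tw|\lesssim L^{-C_2}a_{t+1},$$

where the second exponent is independent of $C_1$. This proves (9) at time $t+1$.

Next, unroll the recursion:

$$Z_{t+1}=E_t\cdots E_0G+\sum_{j=0}^tE_t\cdots E_{j+1}(X_jZ_j+P_j). \tag{16}$$

By Lemma 2(c) with $f(z)=z^i$, a product of $i\le L$ consecutive factors $E_j$ has norm $\lesssim\rho^i$. The logarithmic loss thus occurs once, and not once per factor. Now (12), (13) and (15) give $\|Z_{t+1}w'\|_{(t+1)}\lesssim m_{t+1}(w')$ with an exponent independent of $C_1$. This proves (11).

We have $\tau(H^{t+1})\gtrsim1$, by Lemma 1(b) in case (A), and by Lemma 1(a) and Jensen's inequality in case (B). Lemma 1(c) then gives $|E_t\cdots E_0Gw|\ge L^{-c}\rho^{t+1}$. From (16),

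$$|Z_{t+1}w|\ge L^{-c}\rho^{t+1}-La_{t+1}-L^{1-C_2}m_{t+1}.$$

By (9), also $|Z_{t+1}w|\ge a_{t+1}/2$. Adding $2L+2$ times this inequality to the previous one proves (10). The induction is complete.

*Step 4: arrival near the solution.* Since $S^{T-1}\ge S\sqrt n$, Lemma 1(d) and (12) give $a_{T-1}(w)\ge\rho^{T-1}$ for all $w$. Fix one of the norms $\|\cdot\|_*$. By (11) and (14),

$$\|Z_Tw'-XZ_{T-1}w'\|_*\lesssim\rho\,a_{T-1}(w')\lesssim|XZ_{T-1}w'|/S .$$

Hence the column space of $U_{k_0}$ has a basis $U_*+e$ with $U_*^\top e=0$ and $\|e\|_*\lesssim1/S$.

*Step 5: contraction.* Let $u=U_*+e$ with $U_*^\top e=0$ and $\|e\|_*\le1/(2r)$. Lemma 3 with $\gamma=1$ gives $V\langle u,u\rangle=V_*\Sigma+\tilde O(\rho)$. So $v=V\langle u,u\rangle\Sigma^{-1}=V_*+\tilde O(1/S)$ is a frame, and the next iterate has a basis

$$x=U_*\Sigma\langle V_*,v\rangle+\tilde O(\rho),\qquad\langle U_*,x\rangle=\Sigma\,(I+\tilde O(1/S)).$$

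In the coordinate $e$, the iteration is $\Psi(e)=(I-\Pi_0)x\langle U_*,x\rangle^{-1}$. Consequently

$$\|\Psi(e)\Sigma\|_*\lesssim\rho,\qquad\|\Psi(e)\|_*\lesssim1/S. \tag{17}$$

These estimates use only products, inverses and Neumann series. They remain valid for complex $e$, with the norm $\max_\vartheta\|\mathrm{Re}(\exp(i\vartheta)e)\|_*$, and show that $\Psi$ is holomorphic. By Cauchy's estimate, $\Psi$ has Lipschitz constant $\lesssim1/S$ on the ball of half the radius. Likewise, the entries of $uV^\top$ have Lipschitz constant $\lesssim1$. The contraction principle gives the convergence and the rate in (ii).

At the fixed point, $u+\Delta$ spans the same space as $u$ and $u^\top\Delta=0$. So $\Delta=0$ and the point is stationary. There $\Psi'=I-\mathbf H_{\rm Kau}^{-1}\mathbf H$, where $\mathbf H$ is the reduced Hessian and $\mathbf H_{\rm Kau}\succ0$ is the Gauss–Newton matrix, both in the coordinate $e$. Since $\Psi'$ has spectral radius below one, $\mathbf H\succ0$. This completes (ii).

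For $k>k_0$, (17) gives $e\Sigma=\tilde O(\rho)$. Therefore

$$u\langle u,u\rangle^{-1}\Sigma=u\Sigma-u\langle u,u\rangle^{-1}\langle e,e\Sigma\rangle=U_*\Sigma+\tilde O(\rho).$$

Since $\hat Y_k=u\langle u,u\rangle^{-1}(V_*\Sigma+\tilde O(\rho))^\top$, part (i) follows.

If $\nu=0$, the residual vanishes at $e=0$. So this is the fixed point, and $\mathbf H=\mathbf H_{\rm Kau}$ there. Hence $\Psi(0)=0$ and $\Psi'(0)=0$. The Schwarz lemma and (17) give $\|\Psi(e)\|_*\le\|e\|_*^2$, which proves (iii). ∎

*Remark 1.* For Gaussian noise, a row of $U_*\Sigma$ is determined only to accuracy of order $\nu/\sqrt d$, even when $V_*$ is known. In case (A), both the error in (i) and the condition on $S$ are therefore optimal up to powers of $\log n$. In that case the residual at the limit contains all but a vanishing fraction of the observed energy, yet no correction of the Gauss–Newton matrix is needed.

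## 3 Comparison with Golub & Pereyra's Algorithm

We now show that the term omitted by Kaufman slows the iteration, at every noise level.

**Theorem 2.** *Fix $\omega>0$ and $0<\alpha\le1/2$, and let $n^\alpha\le d\le n^{1-\alpha}$. There is $c=c(r,\mu,\alpha,\omega)>0$ such that the following holds with probability $1-o(1)$. For all step lengths $h_k\in[0,1]$, even if chosen adaptively, the iteration $U_{k+1}=U_k+h_k\Delta_k$ with Jacobian $\mathbf J_\omega$ and $U_0=G$ is well defined for $k\le c\log n$. For these $k$, every principal angle between the column spaces of $U_k$ and $U_*$ has cosine at most $n^{-\alpha/4}$. In particular,*

$$\|U_kV_k^\top-Y_*\|_F\ge(1-n^{-\alpha/4})\|Y_*\|_F .$$

*Proof.* In this proof $O(\cdot)$ hides no logarithms. We use the normalized iterates

$$u_0=G\langle G,G\rangle^{-1/2},\qquad u_{k+1}=(u_k+h_k\Delta_k)\big(I+h_k^2\langle\Delta_k,\Delta_k\rangle\big)^{-1/2},$$

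where $\Delta_k$ is now the step at $u_k$. We compare them with a sequence of the form $f_k(H)G$.

*Step 1: the comparison sequence.* Let $f_0=1$. Given $f_k$ with $\tau(f_k(H)^2)=1$, write $\mathbb E_k\psi=\tau(\psi(H)f_k(H)^2)$. This is an expectation over $x\in[0,1]$. Define

$$\lambda_k=\mathbb E_kx,\qquad\varphi_k(x)=\frac{x-b_k}{\omega x+\lambda_k},\qquad g_k=\frac{1+h_k\varphi_k}{(1+h_k^2\,\mathbb E_k\varphi_k^2)^{1/2}},\qquad f_{k+1}=g_kf_k,$$

where $b_k$ is determined by $\mathbb E_k\varphi_k=0$.

The number $b_k$ is the mean of $x$ under a decreasing weight, so $0\le b_k\le\lambda_k$. Hence $g_k$ is nonnegative and nondecreasing, and

$$1\ge\lambda_{k+1}\ge\lambda_k\ge\tau(H)\ge c_0.$$

In particular, $g_k(z^2)$, $\varphi_k(z^2)$ and $(\omega z^2+\lambda_k)^{-1}$ are uniformly bounded on a fixed complex neighborhood of $[-1,1]$.

Let $C_0$ be a large constant, and choose $c$ so that $C_0^{k+1}\le n^{\alpha/100}$ for $k\le c\log n$. Put $\delta=n^{-\alpha/3}$ and $N=n^{\alpha/30}$. We prove by induction that

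$$e_k:=|u_k-f_k(H)G|+|X^\top u_k|/\rho\le C_0^k\delta,\qquad\|u_k\|_*\le N. \tag{18}$$

The case $k=0$ follows from Lemmas 1(c) and 2(b), since $n^{-1/2}/\rho\le n^{-\alpha/2}$. Assume (18) up to time $k$, drop the index $k$, and put $\eta=e_k+\delta\le n^{-\alpha/4}$.

*Step 2: the step equations.* Let $\hat B=B+X/\rho$ and $v=V/\rho=\Gamma^{-1}\hat B^\top u$. In the norm $\|\cdot\|_*$ we have $\Gamma=I+\tilde O(\varepsilon N^2)$. Therefore $\|v\|_*\lesssim N$ and $\|v-\hat B^\top u\|_*\le\delta$. Moreover,

$$R/\rho=\hat B-uv^\top/n-D\odot(uv^\top).$$

Introduce $q=v-\omega\Gamma^{-1}R^\top\Delta/\rho$. Using $u^\top\Delta=0$, we can write (4) and the definition of $q$ as

$$\Delta\langle v,v\rangle-\hat Bq+u\langle v,q\rangle=\mathcal E_1(\Delta,q),\qquad q-v+\omega\hat B^\top\Delta=\mathcal E_2(\Delta,q-v). \tag{19}$$

Here $\mathcal E_1$ and $\mathcal E_2$ are linear. Each of their terms contains a factor $D$ or $D^\top$ and at most four factors $u$ or $v$. Their norms, with respect to both $|\cdot|$ and $\|\cdot\|_*$, are thus $\lesssim\varepsilon N^4$, and so at most $\delta$.

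*Step 3: Euclidean comparison.* Put

$$u^\circ=f(H)G,\quad v^\circ=B^\top u^\circ,\quad\Delta^\circ=\varphi(H)u^\circ,\quad q^\circ=v^\circ-\omega B^\top\Delta^\circ .$$

By the definition of $\varphi$,

$$\lambda\Delta^\circ-Bq^\circ+bu^\circ=0. \tag{20}$$

Lemma 1(c) gives $|Xq^\circ|+|X^\top\Delta^\circ|\le\rho\delta$. It also gives, up to errors of norm at most $\delta$,

$$\langle v^\circ,v^\circ\rangle=\lambda I,\quad\langle u^\circ,\Delta^\circ\rangle=0,\quad\langle\Delta^\circ,\Delta^\circ\rangle=(\mathbb E_k\varphi^2)I,\quad\langle v^\circ,q^\circ\rangle=bI .$$

Since $|v-v^\circ|=O(\eta)$, we have $\langle v,v\rangle=\lambda I+O(\eta)$. In particular, the solution of (4) is unique.

Let $y=\Delta-\Delta^\circ+u\langle u,\Delta^\circ\rangle$ and $z=q-q^\circ$. Then $u^\top y=0$ and $\langle u,\Delta^\circ\rangle=O(\eta)$. Subtracting the comparison identities from (19) gives, for some $r\times r$ matrix $Q$,

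$$|\lambda y-\hat Bz+uQ|+|z+\omega\hat B^\top y|=O\big(\eta(1+|y|+|z|)\big).$$

Take the inner product of the first expression with $y$ and of the second with $z/\omega$, and add. The terms containing $\hat B$ cancel and $uQ$ drops out, leaving $\lambda|y|^2+|z|^2/\omega$. Hence $|y|+|z|=O(\eta)$.

It follows that $|\Delta-\Delta^\circ|=O(\eta)$ and $\langle v,q\rangle=bI+O(\eta)$. Comparing (19) again with (20) and with the definition of $q^\circ$, we obtain

$$|Xq|/\rho+|X^\top\Delta|/\rho=O(\eta). \tag{21}$$

The normalizing factor in $u_{k+1}$ equals $(1+h^2\,\mathbb E_k\varphi^2)^{-1/2}I+O(\eta)$. Therefore $e_{k+1}=O(e_k+\delta)$. This is the first half of (18) when $C_0$ is large.

*Step 4: the entries stay small.* On the column spaces of $U_*$ and $V_*$ we have $\|\cdot\|_*\lesssim|\cdot|$. So (18), (19) and (21) give

$$\|\lambda\Delta-Bq+bu\|_*+\|q-B^\top u+\omega B^\top\Delta\|_*\lesssim\eta\,(N+\|\Delta\|_*+\|q\|_*).$$

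Eliminate $q$ and invert $\lambda+\omega H$ by Lemma 2(c). Absorbing the small terms gives $\|\Delta\|_*+\|q\|_*\lesssim N$, and then $\|\Delta-\varphi(H)u\|_*\lesssim\eta N$. Consequently

$$\|u_{k+1}-g_k(H)u_k\|_*\le1.$$

Unroll this recursion, applying Lemma 2(c) once to each product $g_k\cdots g_j$. We obtain $\|u_{k+1}\|_*\lesssim C_0^{k+1}$, and hence $\|u_{k+1}\|_*\le N$. This completes the induction.

Finally, (18) and Lemma 1(c) give $\|\langle U_*,u_k\rangle\|\le e_k+\delta\le n^{-\alpha/4}$. ∎

*Remark 2.* Take $d=n^\alpha$ with $0<\alpha<1$, a bounded condition number and $\nu=0$. By Theorem 1, Kaufman's form reaches any prescribed inverse-polynomial accuracy in a number of iterations independent of $n$. By Theorem 2, on the same data and from the same point, Golub & Pereyra's form still has relative error $1-o(1)$ after $c\log n$ iterations, with or without backtracking. With noise, the same gap holds for the time to reach the accuracy in Theorem 1(i), as long as $S\ge n^\beta$.

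## 4 An Exactly Solvable Example

The mechanism is already visible for a fully observed matrix $Y=xy^\top$ with unit vectors $x,y$. Let $u$ be a unit vector with $c=u^\top x>0$. The normal equations become

$$\big(c^2I+\omega\,(x-cu)(x-cu)^\top\big)\Delta=c\,(x-cu).$$

For $\omega=0$ we get $u+\Delta=x/c$, so one step finds the solution. For $\omega=1$ we get $\Delta=c(x-cu)$, and the new cosine is

$$\frac{c\,(2-c^2)}{\sqrt{1+c^2(1-c^2)}}\le2c .$$

A random start has $c$ of order $n^{-1/2}$, so about $\frac12\log_2n$ steps are needed. The second term of (1) leaves the gradient unchanged and adds curvature along the unexplained signal, which is the direction in which the iterate has to move.

## 5 Conclusions

For incoherent matrices of fixed rank under uniform sampling, Kaufman's form of the VP algorithm converges from a random start. For large residual it does so within logarithmic factors of the statistical threshold. For smaller residual it does so when the matrix is well conditioned and the signal-to-noise ratio is a power of $n$. At polynomial sampling rates and with step lengths at most one, the exact Jacobian needs $\Omega(\log n)$ iterations, even where Kaufman's needs a bounded number. The local similarity of the two forms therefore does not extend to their global behavior.

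The analysis does not cover small residual with only $n\,\mathrm{polylog}(n)$ entries, or structured patterns of missing data. We have not shown that the limit is a global minimizer of (2) when $\nu>0$, and we give no matching upper bound for Golub & Pereyra's form with missing data.
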